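# A Lazy Long-Step Algorithm for Linear Programs with Few Rows or Small Treewidth

Claude

*Autonomous unpublished manuscript*

## Abstract

We give an interior point algorithm for standard form linear programs with $m$ variables, $n$ independent equations and integer data of size $L$. Cost is measured in exact arithmetic operations. A deterministic version solves every such program in $\tilde O(mn^{3/2}L)$ operations, which improves the deterministic bounds known to us when $n=m^\kappa$ with $0<\kappa<5/6$. Given a tree decomposition of the graph of the equations with bags of size at most $\tau$, a randomized version takes $\tilde O(m\tau^{\omega-1}L)$ expected operations, where $\omega$ is an exponent for matrix multiplication. Up to logarithms, this is the cost of one Newton step per bit of accuracy. The previous bound was $\tilde O(m\tau^{(\omega+1)/2}L)$, and the deterministic version also improves on it, with $\tilde O(m\tau^{3/2}L)$. Each step reduces the barrier parameter by a constant factor, using one projection matrix and $\tilde O(m)$ changes of single coordinates.

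**KEY WORDS:** linear program, long-step method, treewidth, nested dissection, lazy updates

## 1. Introduction

This note concerns the linear program

$$\text{Minimize }\langle c,x\rangle\quad\text{subject to }Ax=b,\ x\ge0,\tag{P}$$

in which $A$ has $n$ rows and $m\ge2$ columns. We write $e$ for the vector of ones, $D_x$ for the diagonal matrix with diagonal $x$, and $\|\cdot\|$ for the Euclidean norm. As in Tseng's note [1], we count exact arithmetic operations, including comparisons. Bit complexity is not considered. The symbol $\tilde O$ hides powers of $\log m$.

Fix $\omega\in(2,5/2)$ such that $k\times k$ matrices can be multiplied in $O(k^\omega)$ operations. One may take $\omega=2.372$ [11] or, by recent preprints [12], any $\omega>9/4$ in this range.

We describe the sparsity of $A$ by a *dissection*. This is a binary tree of depth $O(\log m)$ whose nodes are nonempty sets of columns. The root contains all columns, and every other node that is not a leaf is, like the root, the disjoint union of its two children. A single node is allowed. The *front* of a node $B$ consists of the rows whose support meets $B$ but is not contained in a child of $B$. Let $f_B$ be the size of the front, replaced by $|B|$ if $B$ is a leaf and $|B|$ is larger. Put

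$$f=\max_B f_B,\qquad \Phi=f\sum_B f_B^{\,\omega-1}.\tag{1.1}$$

The leaves alone give $\Phi\ge mf$. Throughout we assume the following.

**Assumption A:**

(a) The data are integers. An integer $L\ge\log_2(2m)$ is given such that every minor of $\begin{pmatrix}A&b\\c^T&0\end{pmatrix}$ has absolute value less than $2^L$.

(b) The rows of $A$ are linearly independent.

(c) A dissection is given.

A constant multiple of the binary input length serves as $L$. Part (c) excludes no matrix. In §5 we construct dissections for arbitrary $A$, and also from a tree decomposition of the *row graph*, in which two rows are adjacent when their supports meet.

The algorithm of [1] is deterministic and takes $O(m^{3.5}L)$ operations. Later deterministic bounds are $O(m^{3/2}nL)$ [2], $\tilde O(mn^{\omega-1/2}L)$ from [3] with exact linear algebra, and at best $\tilde O(m^\omega L)$ [4]. Randomized algorithms reach matrix multiplication time [5], [6] and $\tilde O((mn+n^{5/2})L)$ [7]. Small treewidth is treated in [8], [9], and small separators in [10]. The table compares the best bounds known to us with those proved here, omitting $L$ and logarithms.

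| Matrices | Earlier | This note |
|---|---|---|
| Arbitrary (deterministic algorithms) | $\min\{m^{3/2}n,\ mn^{\omega-1/2},\ m^\omega\}$ | $mn^{3/2}$ |
| Given tree decomposition, bags of size $\le\tau$ | $m\tau^{(\omega+1)/2}$, randomized [9] | $m\tau^{\omega-1}$, randomized; $m\tau^{3/2}$, deterministic |
| Three-dimensional grids | $m^{11/6}$, randomized [10] | $m^{5/3}$, randomized |

For $\omega$ near $9/4$, the exponent of $\tau$ falls from about $13/8$ to about $5/4$. We obtain no improvement for dense square matrices, and the first line does not improve on the randomized bound of [7].

The closest method is that of Jiang, Kyng and Zöcklein [6]. We take from it the plan of making a long step with one projection matrix, by an iteration whose step sizes vary with the coordinate. That method makes $\tilde O(m^2)$ coordinate steps and uses the projection as a dense matrix. The new ingredient here is an iteration that needs only $\tilde O(m)$ coordinate changes, so that a sparse factorization of the projection can be exploited.

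Several other ingredients are also borrowed. The wide neighborhood is from [13], and the residual is of Douglas–Rachford type [14]. Lazy updates on dyadic time windows, and sketches for locating large coordinates, come from robust interior point methods [15], [8]. Charging changes of step size to a potential is in the spirit of width reduction [16].

In §2 we find conditions under which a long step can be taken. The algorithm is stated in §3, analyzed in §4 and implemented in §5. In §6 we treat initialization and termination and obtain the main theorem. Extensions are discussed in §7.

## 2. Technical Preliminaries

Call $(x,s)$ *feasible* if $x,s>0$, $Ax=b$ and $s=c-A^Tu$ for some $u$. For $\varepsilon>0$, let $N(\varepsilon)$ be the set of feasible pairs with

$$x_js_j\ge\varepsilon\ \text{ for all }j,\qquad \langle x,s\rangle\le32m\varepsilon.$$

Fix $(x,s)\in N(\varepsilon)$ and put $q=D_xs/\varepsilon$. Then $q\ge e$ and $\langle e,q\rangle\le32m$. Let $P$ be the orthogonal projection onto the row space of $AD_x$. For $\pi,\sigma\in\Re^m$ define the affine functions

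$$r(\pi,\sigma)=P(\pi-e)-(I-P)(\sigma-q),\qquad \ell(\pi,\sigma)=\langle q,\pi\rangle+\langle e,\sigma\rangle.$$

We can also write

$$r=a+Py,\qquad a=q-\sigma,\qquad y=\pi+\sigma-e-q.\tag{2.1}$$

Suppose that

$$\pi,\sigma\ge0,\qquad \pi+\sigma\ge4e,\qquad \|r\|_\infty\le\tfrac14,\qquad \ell\le\langle e,q\rangle+8m,\tag{2.2}$$

and set

$$p'=\tfrac12(e+\pi-r),\quad q'=\tfrac12(q+\sigma+r),\quad x'=D_xp',\quad s'=\varepsilon D_x^{-1}q'.\tag{2.3}$$

By (2.1), $p'-e=(I-P)y/2$ and $q'-q=Py/2$. Hence $Ax'=b$ and $s'-s$ lies in the range of $A^T$. These two facts do not depend on (2.2).

By (2.2), $p'_j$ and $q'_j$ are at least $3/8$ and their sum is at least $3$. Thus $p'_jq'_j\ge\frac38\cdot\frac{21}8>\frac34$. Since $p'-e$ is orthogonal to $q'-q$ and $\|q-e\|_1\le32m$,

$$\langle p',q'\rangle=\langle q,p'\rangle+\langle e,q'\rangle-\langle e,q\rangle=\tfrac12\big(\ell+\langle e-q,r\rangle\big)\le\tfrac12(40m+8m)=24m.$$

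As $x'_js'_j=\varepsilon p'_jq'_j$, this gives our first lemma.

**Lemma 1** *If $(x,s)\in N(\varepsilon)$ and $(\pi,\sigma)$ satisfies (2.2), then the pair $(x',s')$ in (2.3) belongs to $N(3\varepsilon/4)$.*

We shall obtain (2.2) by averaging pairs of a special form. For $v\in\Re^m$, define $\pi(v)$ and $\sigma(v)$ coordinatewise by

$$\pi_j-\sigma_j=1-q_j+v_j,\qquad \pi_j+\sigma_j=\max\{|1-q_j+v_j|,\,4\}.\tag{2.4}$$

Such a pair satisfies the first two conditions in (2.2). It also has $\pi_j\sigma_j\le4$ and $\ell\ge0$. Since $v=(\pi-e)-(\sigma-q)$, expanding the inner product gives

$$\langle r,v\rangle=\|r\|^2-\langle\pi-e,\sigma-q\rangle\ \ge\ \|r\|^2+\ell-\langle e,q\rangle-4m.\tag{2.5}$$

## 3. The Lazy Homotopy Algorithm

Let $T$ be the least power of two with $T\ge2$ and $T\ge2^{14}m(\log_2T)^2$. Put $H=T/(8\log_2T)$. Then

$$T=O(m\log^2m),\qquad H^2\ge256mT.\tag{3.1}$$

A *window* ending at $t$ is a set $W=\{t-k+1,\dots,t\}$ whose length $k$ is a power of two dividing $t$.

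The inner iteration has a parameter $\rho\ge1$. It moves a vector $w$ with step sizes $\lambda_j$, but evaluates the residual at a copy $v$ of $w$ that is seldom brought up to date.

**Inner Iteration**

Start with $w=v=0$ and $\lambda_j=1/T$ for all $j$. For $t=1,\dots,T$ do the following.

(a) Let $(\pi^t,\sigma^t)=(\pi(v),\sigma(v))$ and $r^t=r(\pi^t,\sigma^t)$. Replace each $w_j$ by $w_j-\lambda_jr^t_j$.

(b) Mark $j$ if some window $W$ ending at $t$, of length $k$, satisfies

$$\rho k\lambda_j\ge1\qquad\text{or}\qquad\Big(\sum_{i\in W}r^i_j\Big)^2>\frac{\rho mk}{8}.\tag{3.2}$$

(c) *Refresh* each marked $j$, as follows. If $|w_j|>H\lambda_j$, set $w_j=0$ and double $\lambda_j$. Then, in either case, set $v_j=w_j$.

Return the average of the pairs $(\pi^1,\sigma^1),\dots,(\pi^T,\sigma^T)$.

The outer algorithm has two parameters $0<\gamma\le\varepsilon^1$.

**Lazy Homotopy Algorithm**

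**Step 0:** Choose $(x^1,s^1)\in N(\varepsilon^1)$.

**Step $h$** ($h=1,2,\dots$)**:** Run the inner iteration for $(x^h,s^h,\varepsilon^h)$. Obtain $(x^{h+1},s^{h+1})$ from its output by (2.3), and put $\varepsilon^{h+1}=3\varepsilon^h/4$. Stop if $\varepsilon^{h+1}\le\gamma$.

Parts (a) and (b) will be carried out implicitly, without visiting all coordinates.

## 4. Convergence Analysis

We first compare $w$ with $v$ at the end of iteration $t$. Let $t'\le t$ be the last iteration in which $j$ was refreshed, or $0$ if there is none. The set $\{t'+1,\dots,t\}$ is a disjoint union of windows, with at most two of each length. None of these windows marked $j$, and $\lambda_j$ was constant during them. So their lengths are less than $1/(\rho\lambda_j)$, and (3.2) gives

$$|w_j-v_j|\le2\lambda_j\sum_{\substack{k=1,2,4,\dots\\k<1/(\rho\lambda_j)}}\sqrt{\frac{\rho mk}8}\le\frac{2}{1-2^{-1/2}}\sqrt{\frac{m\lambda_j}8}\le\frac52\sqrt{m\lambda_j}.\tag{4.1}$$

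Next consider the nonnegative potential

$$\Psi=\sum_j\frac{w_j^2}{2\lambda_j}+\frac{H^2}2\sum_j\Big(\lambda_j-\frac1T\Big).$$

Write $\ell^i=\ell(\pi^i,\sigma^i)$. We claim that, at the end of iteration $t$,

$$\Psi+\sum_{i\le t}\Big(\ell^i+\tfrac12\|r^i\|^2\Big)\le t\big(\langle e,q\rangle+8m\big)\le40mT.\tag{4.2}$$

This holds for $t=0$. Whenever it holds, (3.1) and (4.1) give

$$\sum_j\lambda_j\le\frac mT+\frac{80mT}{H^2}\le\frac12,\qquad\|w-v\|^2\le4m.\tag{4.3}$$

Assume (4.2) for $t-1$. Part (a) of iteration $t$ changes $\Psi$ by

$$\begin{aligned}-\langle r^t,w\rangle+\tfrac12\sum_j\lambda_j(r_j^t)^2&\le-\langle r^t,v\rangle+\|r^t\|\,\|w-v\|+\tfrac14\|r^t\|^2\\&\le-\langle r^t,v\rangle+\tfrac12\|r^t\|^2+\|w-v\|^2\\&\le\langle e,q\rangle+8m-\ell^t-\tfrac12\|r^t\|^2.\end{aligned}$$

The first inequality uses $\lambda_j\le1/2$, and the last uses (2.5) and (4.3).

A doubling in part (c) raises the second term of $\Psi$ by $H^2\lambda_j/2$. It lowers the first term by $w_j^2/(2\lambda_j)$, which is larger. Nothing else changes $\Psi$, so (4.2) holds for all $t\le T$. In particular,

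$$\frac1T\sum_t\ell^t\le\langle e,q\rangle+8m,\qquad\sum_t\|r^t\|^2\le80mT.\tag{4.4}$$

We now bound the average residual. Fix $j$, and group the iterations by the value of $\lambda_j$ used in part (a). Since $1/T\le\lambda_j\le1/2$, there are at most $\log_2T$ groups. Each begins with $w_j=0$.

Let $t$ be the last iteration of a group. Just before it we have (4.1), and also $|v_j|\le H\lambda_j$ by part (c). The sum of $r_j^i$ over the group therefore has absolute value at most

$$H+\tfrac52\sqrt{m/\lambda_j}+|r_j^t|\le H+\big(\tfrac52+\sqrt{80}\big)\sqrt{mT}\le2H.$$

Adding over the groups gives

$$\Big\|\frac1T\sum_tr^t\Big\|_\infty\le\frac{2H\log_2T}{T}=\frac14.$$

Since $r$ and $\ell$ are affine, the average pair satisfies all of (2.2).

Finally we count refreshes. Fix a length $k$, for which there are $T/k$ windows. By (4.3), the first test in (3.2) marks at most $\rho k/2$ coordinates per window, hence at most $\rho T/2$ in all. By the Cauchy–Schwarz inequality and (4.4), the number of marks due to the second test is at most

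$$\sum_{|W|=k}\frac{\|\sum_{i\in W}r^i\|^2}{\rho mk/8}\le\frac8{\rho m}\sum_t\|r^t\|^2\le\frac{640T}\rho.\tag{4.5}$$

There are $1+\log_2T$ lengths. Together with Lemma 1, this establishes the following.

**Lemma 2** *For every $\rho\ge1$, the inner iteration makes $O(\rho m\log^3m)$ refreshes and returns a pair satisfying (2.2). The lazy homotopy algorithm keeps $(x^h,s^h)\in N(\varepsilon^h)$ and stops after $O(1+\log(\varepsilon^1/\gamma))$ steps.*

## 5. Algorithm Implementation

### Factoring the projection

We use a form of multifrontal elimination [17]. Let $D$ be any diagonal matrix, and let $P$ project onto the row space of $AD$. Supports always refer to the rows of $A$. Matrices indexed by a node are padded with zeros when necessary.

For a node $B$, let $\Pi_B$ be the orthogonal projection onto the span of the rows of $AD$ supported in $B$. Let $\Pi_B^-$ be the sum of these projections over the children of $B$, or zero for a leaf. Take the submatrix of $AD$ with rows in the front of $B$ and columns in $B$, and multiply it on the right by $I-\Pi_B^-$. Call the result $Z_B$.

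A row of the front is *inner* if it is supported in $B$, and *outer* otherwise. Let $C_B$ consist of a maximal independent set of inner rows of $Z_B$, and put $\hat C_B=(C_BC_B^T)^{-1}C_B$. Then $\Pi_B-\Pi_B^-=C_B^T\hat C_B$, so that

$$\Pi_B=\sum_{B'\subseteq B}C_{B'}^T\hat C_{B'},\qquad P=\Pi_{\rm root},\qquad C_{B'}\Pi_B=0\ \text{ for }B'\supsetneq B.\tag{5.1}$$

For a $k\times k$ matrix, a maximal independent set of rows can be found in $O(k^\omega)$ operations, as can the inverse when it exists [18]. Hence, given $G_B=Z_BZ_B^T$, we can find in $O(f_B^\omega)$ operations:

- the rows that form $C_B$, and the matrix $(C_BC_B^T)^{-1}$;
- a matrix $E_B$ such that $E_BZ_B$ consists of the outer rows of $Z_B(I-C_B^T\hat C_B)$.

The front of a parent is the union of the outer rows of its children. In the columns of a child $B$, the parent's $Z$ equals $E_BZ_B$, padded with zero rows. The parent's $G$ is thus the sum of the two padded matrices $E_BG_BE_B^T$. At a leaf, $Z_B$ is a submatrix of $AD$. So one upward pass computes all $G_B$ and $E_B$ in $O(\sum_Bf_B^\omega)=O(\Phi)$ operations.

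Both $C_B$ and $\hat C_B$ have the form $XZ_B$, with $X$ known and having at most $f$ rows. To compute $XZ_B$, pass $XE_{B'}$ to each child $B'$ and continue down to the leaves. A descendant $B'$ costs $O(1+ff_{B'}^{\,\omega-1})$ operations, and it has $O(\log m)$ ancestors. Thus all the $C_B$ and $\hat C_B$ are obtained explicitly in $\tilde O(\Phi)$ operations.

These matrices also give the least-norm solution of a consistent system $AD\delta=g$. Start from $\delta=0$ and visit the nodes, children first. At $B$, add to $\delta$ the product of $\hat C_B^T$ with the current residual of the equations selected for $C_B$. This satisfies those equations without disturbing the earlier ones. The selected rows form a basis of the row space, and $\delta$ stays in that space. The cost is $\tilde O(mf)$.

### Updates and searches

We maintain a vector $r=a+Py$ under three operations:

- an *update* changes $a_j$ and $y_j$ for one $j$;
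- a *lookup* returns one entry $r_j$;
- a *search* with threshold $\theta>0$ lists all $j$ with $r_j^2>\theta$.

Store $\xi_B=\hat C_By$ for every node, so that $r=a+\sum_BC_B^T\xi_B$. A column belongs to $O(\log m)$ nodes, so updates and lookups cost $\tilde O(f)$.

For searches, extend the tree by halving its leaves repeatedly until they are single columns. The new nodes have empty $C_B$ and $\Pi_B=0$, and (5.1) remains valid. Suppose that $\|r|_B\|^2$ can be estimated within a factor of two for each node $B$. Start at the root, descend from each node whose estimate exceeds $\theta/2$, and test the single columns reached by lookups. This gives exactly the required list. At each depth, at most $4\|r\|^2/\theta$ nodes are expanded.

To obtain the estimates, stack the matrices $C_{B'}$ of the proper ancestors of $B$, restricted to the columns in $B$, into a matrix $K_B$. It has $\tilde O(f)$ rows. Stack the corresponding $\xi_{B'}$ into a vector $\zeta_B$. By (5.1),

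$$r|_B=g_B+K_B^T\zeta_B,\qquad g_B=(a+\Pi_By)|_B,\qquad K_B\Pi_B=0.\tag{5.2}$$

An update at $j$ changes $g_B$ only if $j\in B$.

*Deterministic estimates.* From (5.2),

$$\|r|_B\|^2=\|g_B\|^2+2\langle K_Ba,\zeta_B\rangle+\langle\zeta_B,K_BK_B^T\zeta_B\rangle,$$

$$\|g_B\|^2=\|a|_B\|^2+\sum_{B'\subseteq B}\langle C_{B'}(2a+y),\xi_{B'}\rangle.$$

At each node, store $K_Ba$, $C_B(2a+y)$, $\|a|_B\|^2$ and the last sum. An update affects these only along one path of the tree, and still costs $\tilde O(f)$.

Precompute $K_BK_B^T$ for the nodes with $|B|>f$. This costs $\tilde O(|B|f^{\omega-1})$ per node and $\tilde O(mf^{\omega-1})$ in all. At the smaller nodes, use $|B|$ lookups. In both cases $\|r|_B\|^2$ is found exactly in $\tilde O(f^2)$ operations. At the root $K_B$ is empty, and the value is available at once.

*Randomized estimates.* Let $Q$ be a $d\times m$ matrix of independent uniform signs, with $d=O(\log m)$ chosen below. For each fixed $z$, the number $\|Qz\|^2/d$ lies between $\frac12\|z\|^2$ and $\frac32\|z\|^2$, except with probability at most $2e^{-d/24}$ [19].

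Precompute $Q\Pi_B$ and $QK_B^T$. By (5.1), this costs $\tilde O(|B|f)$ per node and $\tilde O(mf)$ in all. Store $Qg_B$, which an update changes along one path at a cost of $O(d)$ per node. Then (5.2) yields $Q(r|_B)$ in $\tilde O(f)$ operations.

Thus, if the estimates are accurate, a search costs

$$\tilde O\big(f+\chi\|r\|^2/\theta\big),\tag{5.3}$$

where $\chi=f^2$ in the deterministic version and $\chi=f$ in the randomized one.

### The cost of a step

Keep $r^t$ in the form (2.1). It is initialized by $m$ updates, and by (2.4) each refresh causes one more.

The vector $w$ is not stored. Put

$$S^t=\sum_{i\le t}r^i=t\,r^t-\sum_{i<t}i\,(r^{i+1}-r^i).$$

The last sum also has the form $a+Py$ and receives one update per refresh. We keep it in a second copy of the structure. After part (a),

$$w_j=-\lambda_j\big(S_j^t-S_j^{t_j}\big),$$

where $t_j$ is the time of the last doubling of $\lambda_j$, or $0$. We save $S_j^{t_j}$, so two lookups give $w_j$. All lookups of an iteration are made before its refreshes.

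For the first test in (3.2), keep the coordinates in lists according to $\lambda_j$.

For the second test, the average of $r^i$ over $W$ is $\bar a+P\bar y$, where $\bar a,\bar y$ are the averages of $a,y$ over $W$. These differ from the current $a,y$ only in coordinates refreshed during $W$, and they can be read from a log of the refreshes. Temporarily update those coordinates, search with $\theta=\rho m/(8k)$, and undo the updates. Each refresh lies in one window of each length, so it causes $O(\log m)$ extra updates. The log also gives the final average pair.

There are fewer than $2T$ searches, and (4.5) bounds the sum of their ratios $\|r\|^2/\theta$ for each length. By Lemma 2 and (5.3), the work after precomputation is

$$\tilde O\big(\rho mf+\chi m/\rho\big).$$

Take $\rho=\lceil\sqrt f\,\rceil$ in the deterministic version and $\rho=1$ in the randomized version. Since $\omega<5/2$, the matrices $K_BK_B^T$ cost only $\tilde O(mf^{3/2})$.

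It remains to justify using one $Q$ for all searches of a step. The inner iteration as defined in §3 is deterministic. Its searches involve $O(mT)$ vectors $r|_B$, none depending on $Q$. For a suitable $d=O(\log m)$, all their estimates are accurate with probability at least $1/2$. On that event, induction on $t$ shows that the implementation follows the iteration exactly.

We abandon an attempt if it exceeds the operation bound or if its output violates the inequalities defining $N(3\varepsilon/4)$. We then try again with a new $Q$. The linear equations hold automatically, as noted after (2.3). The expected number of attempts is at most two. We have therefore proved the next lemma.

**Lemma 3** *Given a dissection and a pair in $N(\varepsilon)$, a pair in $N(3\varepsilon/4)$ can be computed in $\tilde O(\Phi)$ expected operations, or deterministically in $\tilde O(\Phi+mf^{3/2})$ operations.*

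### Constructing a dissection

Suppose we have a tree decomposition of the row graph with $O(m)$ bags, each of at most $\tau\le n$ rows. A single bag with $\tau=n$ is always available. The rows that meet a given column form a clique, so they lie in one bag. Attach the column to that bag. To find it, root the tree, take the highest bag containing each of these rows, and choose the deepest of them.

Remove a centroid bag and repeat within each remaining component. Call the subtrees that arise, including the whole tree, *pieces*. Order the columns recursively: first those attached to the centroid, then those of each component in turn. The columns of a piece form an interval, and each column lies in $O(\log m)$ such intervals.

Assign each row to the smallest piece containing all its bags. These bags form a connected set, so they include the centroid of that piece. Hence at most $\tau$ rows are assigned to each piece, and their supports lie in its interval.

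Now let $B$ be any interval of columns. If a row has support both inside and outside $B$, the interval of its piece contains the first or last column of $B$. There are thus $O(\tau\log m)$ such rows.

Cut the columns into $\lceil m/\tau\rceil$ intervals of length at most $\tau$, and build a balanced binary tree over them. Every node has $O(\tau\log m)$ outer rows. A leaf has at most $\tau$ inner rows, by Assumption A(b). Every other front is the union of two sets of outer rows. As there are $O(m/\tau)$ nodes, we obtain the following.

**Lemma 4** *From such a tree decomposition, $\tilde O(m\tau)$ operations produce a dissection with $f=\tilde O(\tau)$ and $\Phi=\tilde O(m\tau^{\omega-1})$.*

## 6. Algorithm Initialization and Termination

We use a big-$M$ construction that preserves the dissection. Put $M=2^L$ and consider

$$\begin{array}{ll}\text{Minimize}&\langle c,x\rangle+M\langle e,x^++x^-\rangle\\\text{subject to}&Ax+x^+-x^-=b,\quad\langle e,x\rangle+x_0=(m+1)M,\\&x,\ x^+,\ x^-,\ x_0\ge0.\end{array}\tag{P$'$}$$

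Its matrix $A'$ has full row rank and $m'\le3m+1$ columns. Put $x_i^+$ and $x_i^-$ in a leaf that row $i$ already meets, and put $x_0$ in any leaf. Each $f_B$ becomes at most $3f_B+1$, so $f$ and $\Phi$ grow by constant factors.

Let $g=b-MAe$ and $M'=2(1+\|c\|_\infty+\|g\|_\infty)$. Take

$$x=Me,\qquad x_0=M,\qquad x^\pm=M'e\pm g/2.$$

Give the old equations multiplier $0$ and the new equation multiplier $-M'$. The dual slacks of $x$, $x_0$ and $x^\pm$ are $c+M'e$, $M'$ and $Me$. Every product of a variable and its slack lies in $[MM'/2,\,3MM'/2]$. This completes Step 0, with $\varepsilon^1=MM'/2=2^{O(L)}$.

Suppose (P) has an optimal solution. By Cramer's rule, an optimal basis gives primal and dual solutions with

$$\|x^*\|_\infty,\ \|u^*\|_\infty\le M-1.\tag{6.1}$$

They extend to a complementary pair for (P′), in which $x^\pm=0$, $x_0>0$ and the new multiplier is zero. The slacks of $x^\pm$ are then at least $1$. So an optimal solution of (P′) of maximal support has $x^\pm=0$ and $x_0>0$.

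Conversely, suppose an optimal solution of (P′) has these two properties. Complementary slackness forces the new multiplier to vanish, so its $x$-part is optimal for (P). It therefore suffices to find an optimal solution of (P′) of maximal support.

We do this by projection, following Ye [21]. In this argument $x,s$ denote full vectors for (P′). Expanding along the new row, the cost row and the right-hand side shows that all minors of its data are at most $\Delta=2^{13L}$ in absolute value. Run the algorithm with $\gamma=(32m'\Delta)^{-4}$. After $O(L)$ steps it gives $(x,s)\in N(\varepsilon)$ with $\varepsilon\le\gamma$.

For every optimal pair $(x^*,s^*)$ of (P′), the vectors $x-x^*$ and $s-s^*$ are orthogonal. Hence

$$\langle s,x^*\rangle+\langle x,s^*\rangle=\langle x,s\rangle\le32m'\varepsilon.\tag{6.2}$$

In particular, both optimal sets are bounded.

Let $J$ be the maximal support of a primal optimal solution. By the Goldman–Tucker theorem [20], the indices outside $J$ are exactly those at which some optimal dual slack is positive. For each index, positivity is attained at a vertex of the relevant optimal set, where nonzero coordinates are at least $1/\Delta$. Thus (6.2) and $x_js_j\ge\varepsilon$ give

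$$x_j\ge\frac1{32m'\Delta}\quad(j\in J),\qquad x_j\le32m'\Delta\varepsilon<\frac1{32m'\Delta}\quad(j\notin J).$$

This identifies $J$.

Let $D$ be the diagonal indicator matrix of $J$. The system $A'D\delta=A'(x-Dx)$ is consistent, since $x^*-Dx$ solves it. Cramer's rule, applied to a largest nonsingular submatrix of $A'D$, gives a solution with entries of absolute value at most $\Delta\|x-Dx\|_1$. The least-norm solution, computed as in §5, is supported in $J$ and therefore satisfies

$$\|\delta\|\le32m'^3\Delta^2\varepsilon<\frac1{32m'\Delta}.$$

So $Dx+\delta$ is feasible and has support exactly $J$. It is complementary to every optimal dual slack, hence optimal. Combining this with Lemmas 2–4 gives the main result.

**Theorem** *Under Assumption A, one can compute an optimal solution of (P), or determine that none exists, in*

$$\tilde O(\Phi L)\ \text{ expected operations,}\qquad\text{or deterministically in }\ \tilde O\big((\Phi+mf^{3/2})L\big)\ \text{ operations.}$$

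*The randomized algorithm never returns a wrong answer. In particular, under Assumption A(a) and (b):*

*(i) Every problem (P) can be solved deterministically in $\tilde O(mn^{3/2}L)$ operations.*

*(ii) Given a tree decomposition of the row graph with $O(m)$ bags of size at most $\tau$, (P) can be solved in $\tilde O(m\tau^{\omega-1}L)$ expected operations, or deterministically in $\tilde O(m\tau^{3/2}L)$ operations.*

*(iii) Given a dissection with $f_B=O(|B|^\alpha)$ for all $B$, where $0<\alpha\le1$ is fixed, (P) can be solved in $\tilde O((m^{1+\alpha}+m^{\alpha\omega})L)$ expected operations.*

Part (iii) follows from (1.1), because the nodes of one depth are disjoint and so contribute $O(m+m^{\alpha(\omega-1)})$ to the sum. For $\alpha>1/2$ this bound is below the bound $\tilde O(m^{1/2+2\alpha}L)$ of [10] for separable matrices.

As an example, let the variables sit at the points of a cubic grid. Suppose each equation involves points within bounded distance of one another, and each variable occurs in boundedly many equations. Repeated bisection of the longest side gives $\alpha=2/3$, and hence $\tilde O(m^{5/3}L)$.

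## 7. Conclusion and Extensions

We have shown that a long step can be made with one factorization and $\tilde O(m)$ coordinate changes. For treewidth $\tau$, the randomized work after the factorization is only $\tilde O(m\tau)$, so the factorization determines the cost.

The factor $L$ is needed only for exact solutions. Suppose any $M$ is known for which some optimal pair satisfies (6.1), and use it in (P′). By (6.2), the $x$-part of each iterate has both $\|Ax-b\|_1$ and its excess cost at most $32m'\varepsilon$. Accuracy $\epsilon\in(0,1)$ is therefore reached in $O(\log(mMU/\epsilon))$ steps, where $U$ bounds the absolute values of the data. Upper bounds on the variables also fit the method. The equation and slack variable for a bound on $x_j$ go into the leaf containing $j$, which at most doubles its $f_B$.

Several questions remain open. Can $\Phi$ be replaced by the elimination cost $\sum_Bf_B^\omega$ for every dissection? This would help for planar problems, where we do not improve on [10]. Can the deterministic exponent $3/2$ be lowered to $\omega-1$? How many bits of precision does the method need?
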